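# The Approximability of Sparse PCA on Nonnegative Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncating a single column approximates Sparse PCA to within $k^{-1/2}$, where $k$ is the sparsity. How much better can one do when the $n\times n$ input matrix is entrywise nonnegative? We determine the exponent for every $k=n^{\kappa}\le\sqrt n$, assuming the standard conjecture on planted dense subgraphs. We prove:

1. a deterministic polynomial-time $n^{-\kappa(1-\kappa)/2-\varepsilon}$-approximation for $k\le\sqrt n$, which is never worse than $n^{-1/8-\varepsilon}$;
2. an $n^{-1/6-\varepsilon}$-approximation for all $k$;
3. that the exponent $\kappa(1-\kappa)/2$ is optimal for every $\kappa\le 1/2$, under the Dense versus Random Conjecture; and
4. an $\tilde\Omega(n^{1/5})$ gap for the standard semidefinite program on nonnegative inputs.

## 1 Introduction

Given a symmetric matrix $\mathbf A\in\mathbb R^{n\times n}$ and an integer $k$, Sparse PCA asks for

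$$\mathrm{OPT}(\mathbf A)=\max_{\|\mathbf x\|_2=1,\ \|\mathbf x\|_0\le k}\mathbf x^{\intercal}\mathbf A\mathbf x .\tag{SparsePCA}$$

A $\rho$-approximation is a feasible vector of value at least $\rho\cdot\mathrm{OPT}(\mathbf A)$. Chan, Papailiopoulos and Rubinstein [CPR16] obtained $\rho=\max\{k^{-1/2},k/n\}\ge n^{-1/3}$ for positive semidefinite (PSD) inputs. They compared the problem with Densest $k$-Subgraph (DkS), whose inputs are nonnegative rather than PSD. They also asked whether the ideas behind the best DkS algorithm, due to Bhaskara et al. [BCCFV10], can improve their ratio.

We answer this question for nonnegative matrices, PSD or not. The class contains Gram matrices of word counts and other nonnegative data, Gaussian kernel matrices, and covariance matrices of positively correlated features. It also contains the random-walk matrices behind the Small-Set Expansion hardness and the SDP gap of [CPR16]. For an adjacency matrix, the problem is to find the $k$-vertex subgraph of largest spectral radius.

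Our results are as follows, with factors of $n^{\varepsilon}$ omitted.

| Sparsity $k=n^\kappa$ | [CPR16], PSD inputs | This paper, nonnegative inputs | Conditionally optimal? |
|---|---|---|---|
| $\kappa\le 1/2$ | $k^{-1/2}$ | $k^{-(1-\kappa)/2}\ge n^{-1/8}$ | yes |
| $1/2<\kappa\le 2/3$ | $k^{-1/2}$ | $k^{-1/4}$ | open |
| worst $k$ | $n^{-1/3}$ | $n^{-1/6}$ | open |

The ratio in the first row is exactly the square root of the log-density ratio $n^{-\kappa(1-\kappa)}$ for DkS.

There are three limitations. For unrestricted $k$ we only place the optimal exponent between $1/8$ and $1/6$. Our hard instances are not PSD, so inputs that are both nonnegative and PSD may be easier still. Finally, the running time is polynomial for each fixed $\varepsilon$, but its exponent grows rapidly as $\varepsilon\to0$.

### 1.1 Techniques and the connection to Densest $k$-Subgraph

Think of the input as a graph with a hidden $k$-vertex subgraph of spectral radius $d$. Let $V$ be the best value the algorithm finds, and let $g=d/V$ be the gap.

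**What carries over from DkS.** Following [BCCFV10], we maintain a known set of vertices that overlaps the hidden set, and alternate two steps. The first intersects the set with the neighborhood of a guessed vertex. The second replaces the set by its neighbors. (These are the hair and backbone steps of their caterpillars.) While the set has at least $k$ vertices, an intersection shrinks it by a factor $V/k$ and keeps a $d/k$ fraction of its hidden part. The hidden part therefore becomes $g$ times denser.

**The obstacle.** To reach the optimal exponent, one must keep intersecting after the set has become much smaller than $k$. A star already has spectral radius about $\sqrt k$, so the critical case is $V\approx\sqrt k$. A set $T$ with $|T|<k$ may then have $k$ vertices that are each adjacent to $\sqrt{|T|}$ of its elements, without yielding a better solution. Thus an intersection is only guaranteed to take the square root of the size, whereas in a random graph it divides the size by $\sqrt k$.

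**Two neighborhoods at once.** Our main lemma (Lemma 3.4) recovers the behavior of a random graph by treating two intersections together. If the algorithm fails, then few pairs inside any large *known* set have many common neighbors in $T$. We transfer this fact to the neighbors of a vertex inside the *hidden* set. If many of those pairs were bad, then a few guesses in the graph of bad pairs would trap a noticeable part of the hidden neighborhood in a known set of size $k$. Such a set rounds to a good solution. The sampling argument is a form of dependent random choice [FS11].

**Hardness and SDP gap.** Both lower bounds come from the random graph $G(n,k^{-1/2})$, in which stars and random $k$-sets have about the same value.

### 1.2 Related work

**Worst-case algorithms.** To our knowledge, no improvement over the ratios of [CPR16] has been published, even for inputs that are both nonnegative and PSD. A $k^{-1/2}$ guarantee holds for the sparse spectral norm of any symmetric matrix [THZ26]. Greedy and local search methods are analyzed in [LX20], and SDP rounding in [DZ25]. Nonnegativity was used in [PDK13] to speed up an algorithm for low-rank inputs. Hopkins and Tiegel [HT26] obtained polynomial improvements for the related $2\to q$ norm.

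**Evidence of hardness.** Nonnegativity appears to be necessary for our ratios. Low-degree tests cannot distinguish an $m\times n$ Gaussian matrix from one whose $\eta n$-sparse singular value is comparable to its operator norm when $n\ll\eta^2m^2$; see [DHPT24] and the references there. Taking $m=\eta n$ slightly above $n^{3/4}$ suggests a barrier at $n^{-1/4}$ for general PSD inputs. The conjecture we assume originates in [BCCFV10] and is formulated in [CDK12, CDM17].

### 1.3 Organization

Section 2 describes the algorithm and the tools shared by both analyses. Section 3 proves the main theorem, and Section 4 handles large $k$. The matching hardness is in Section 5 and the SDP gap in Section 6.

## 2 The algorithm

Fix $\varepsilon\in(0,1)$. We assume that $k\ge2$, that $\mathbf A\ne0$, and that $n$ is large in terms of $\varepsilon$; the other cases can be solved by enumeration. Logarithms are in base 2. We write $a\lesssim b$ if $a\le(\log n)^{C}b$ for a constant $C=C(\varepsilon)$.

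### 2.1 From matrices to graphs

A *graph* is a symmetric $0/1$ matrix $\mathbf G$, with loops allowed. Let $a$ be the largest entry of $\mathbf A$. For $h\in\{a2^{-t}:0\le t\le\lceil\log 2k\rceil\}$, let $\mathbf G_h$ be the graph of entries that are at least $h$. Then $\mathbf A\ge h\mathbf G_h$ entrywise.

**Lemma 2.1.** Some $h$ satisfies $h\cdot\mathrm{OPT}(\mathbf G_h)\ge\mathrm{OPT}(\mathbf A)/O(\log n)$.

*Proof.* Entrywise, $\mathbf A\le\frac a{2k}\mathbf 1\mathbf 1^\intercal+\sum_h2h\mathbf G_h$. An optimal vector can be taken nonnegative, so
$$\mathrm{OPT}(\mathbf A)\le a/2+\sum_h2h\,\mathrm{OPT}(\mathbf G_h).$$
Finally, $\mathrm{OPT}(\mathbf A)\ge a$ because $k\ge2$. ∎

### 2.2 Listing and rounding sets

For a graph $\mathbf G$, let $N(i)$ be the neighborhood of $i$, and put
$$\deg_T(i)=|T\cap N(i)|,\qquad \operatorname{codeg}_T(i,u)=|T\cap N(i)\cap N(u)|.$$

Let $\mathcal L_0$ consist of $[n]$ and the singletons. Obtain $\mathcal L_{t+1}$ from $\mathcal L_t$ by adding, for all $T,U\in\mathcal L_t$ and all integers $0\le b,c\le n+1$, the sets
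$$T\cap U,\qquad T\setminus U,\qquad\{i:\deg_T(i)\ge b\},\qquad\big\{i:\ |\{u\in U:\operatorname{codeg}_T(i,u)\ge b\}|\ge c\big\}.$$
Let $D=\lceil100/\varepsilon^2\rceil$, and call a set *listed* if it belongs to $\mathcal L_D$. Since $|\mathcal L_{t+1}|=O(n^2|\mathcal L_t|^2)$, there are polynomially many listed sets. All thresholds are enumerated, so the analysis may use thresholds that the algorithm does not know.

**Algorithm.** Let $k'=\lfloor k/2\rfloor$. For every graph $\mathbf G_h$ and every listed set $T$ of that graph:

1. Split $T$ into $\lceil|T|/k'\rceil$ blocks of size at most $k'$.
2. For each block $Q$, let $Q'$ consist of the $k'$ vertices with largest $\deg_Q$, and record the support $Q\cup Q'$.

Among the recorded supports, choose the one on which $\mathbf A$ has the largest top eigenvalue. Return the corresponding eigenvector.

From now on $\mathbf G=\mathbf G_h$ is the graph of Lemma 2.1. Let $W$ be the largest top eigenvalue of $\mathbf G$ on a recorded support, and put $V=4W$. The algorithm's value is at least $hV/4$. Write $\|\mathbf v\|_{(s)}$ for the Euclidean norm of the $s$ largest entries of a nonnegative vector $\mathbf v$.

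**Lemma 2.2.** For every listed $T$ and every $1\le s\le k$,
$$\|\mathbf G\mathbf 1_T\|_{(s)}\le V\max\{\sqrt{|T|},\ |T|/\sqrt s\}.$$

*Proof.* It suffices to treat $s=k$. The top eigenvalue of a symmetric nonnegative matrix equals its operator norm. Hence every block satisfies $\|\mathbf G\mathbf 1_Q\|_{(k')}\le W\sqrt{|Q|}$. As $k\le3k'$, this gives $\|\mathbf G\mathbf 1_Q\|_{(k)}\le\sqrt3\,W\sqrt{|Q|}$. There are at most $4\max\{1,|T|/k\}$ blocks. Sum over them and apply Cauchy–Schwarz. ∎

### 2.3 The hidden solution

**Lemma 2.3.** There is a set $S$ of size $s\le k$ such that $\mathbf G_S$ has top eigenvalue $d\ge\mathrm{OPT}(\mathbf G)/2$, with a unit eigenvector $\mathbf x$ satisfying $x_j\ge(2s\log n)^{-1/2}$ for all $j\in S$.

*Proof.* Let $\gamma=1/\log n$. Among nonempty sets of size at most $k$, choose $S$ to maximize $\lambda_{\max}(\mathbf G_S)|S|^{-\gamma}$. Since $k^\gamma\le2$, we have $d\ge\mathrm{OPT}(\mathbf G)/2$. Let $\mathbf x$ be a nonnegative unit top eigenvector. The case $s=1$ is clear. Otherwise, zeroing coordinate $j$ and using maximality gives
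$$d(1-2x_j^2)\le\lambda_{\max}(\mathbf G_{S\setminus j})\le d(1-1/s)^\gamma\le d(1-\gamma/s).\qquad∎$$

Extend $\mathbf x$ by zeros, and define
$$g=d/V,\qquad p=V/s,\qquad q=d/s=gp\le1 .$$
By Lemmas 2.1 and 2.3,
$$\text{the algorithm's value is at least }\ \mathrm{OPT}(\mathbf A)/O(g\log n).\tag{1}$$
It remains to bound $g$, and we may assume $g\ge n^\varepsilon$.

For $T\subseteq[n]$, define its *mass* $\mu$, its *size* $\sigma$, and a related quantity $\nu$:
$$\mu(T)=\frac1{\sqrt s}\sum_{j\in T}x_j\le1,\qquad\sigma(T)=\frac{|T|}s,\qquad\nu(T)=\max\{\sigma(T),\sqrt{\sigma(T)}\}.$$
In this notation, Lemma 2.2 says that every listed $T$ satisfies
$$\|\mathbf G\mathbf 1_T\|_{(s)}\le V\sqrt s\,\nu(T).\tag{2}$$
This has three consequences.

First, $d\sqrt s\,\mu(T)\le\mathbf x^\intercal\mathbf G\mathbf 1_T\le\|\mathbf G\mathbf 1_T\|_{(s)}$, so
$$\mu(T)\le\nu(T)/g.\tag{3}$$

Second, few vertices are *heavy* for $T$:
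$$H(T):=\{i:\deg_T(i)>V\nu(T)\}\quad\text{satisfies}\quad|H(T)|<s.\tag{4}$$

Third, applying (2) to singletons gives
$$\min\{|N(j)|,s\}\le V^2\ \text{ for all }j,\qquad\text{and hence}\qquad d\le V^2\ \text{ and }\ g\le V.\tag{5}$$

Let $\mathsf{Low}=[n]\setminus H([n])$. Its vertices have degree at most $Vn/s$. Lemma 2.3 gives $\mu([n])\gtrsim1$, while $\mu(H([n]))\le1/g$ by (3) and (4). Thus $\mu(\mathsf{Low})\gtrsim1$.

For $j\in S$, the eigenvalue equation shows that
$$P_j(y)=\frac{\mathbf G_{jy}\,x_y}{d\,x_j}$$
is a probability distribution on the hidden neighbors of $j$. When $\mu(T)>0$, let $P_T$ be the mixture of the $P_j$ over $j\in T\cap S$, with weights proportional to $x_j$. Explicitly,
$$P_T(y)=\frac{x_y\deg_{T\cap S}(y)}{d\sqrt s\,\mu(T)}.\tag{6}$$

### 2.4 Two elementary steps

**Lemma 2.4 (Intersecting).** If $P_T(H(T))\le1/4$, then some set $Q=T\cap N(y)$ satisfies
$$\sigma(Q)\le p\,\nu(T),\qquad\mu(Q)\gtrsim q\,\mu(T).$$

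*Proof.* By Markov's inequality, the vertices $j\in T\cap S$ with $P_j(H(T))\le1/2$ carry at least half of $\mu(T)$. Each of them has $\sum_{y\notin H(T)}\mathbf G_{jy}x_y\ge dx_j/2\gtrsim d/\sqrt s$. Therefore
$$\sum_{y\notin H(T)}x_y\,\mu(T\cap N(y))\gtrsim d\,\mu(T)/\sqrt s .$$
Since $\sum_yx_y\le\sqrt s$, some $y\notin H(T)$ gives the required mass. The size bound holds because $y$ is not heavy. ∎

**Lemma 2.5 (Passing to neighbors).** Let $Q\subseteq\mathsf{Low}$, let $Y$ be a set on which $\deg_Q\le B$, and suppose
$$Z:=\frac1{\sqrt s}\sum_{y\in Y}x_y\deg_Q(y)>0.$$
Then for some $1\le b\le B$, the set $T'=\{y\in Y:b\le\deg_Q(y)<2b\}$ satisfies
$$\mu(T')\gtrsim\frac Zb,\qquad\sigma(T')\le\frac{Vn}{s}\cdot\frac{\sigma(Q)}b .$$

*Proof.* One of the $O(\log n)$ powers of two $b$ accounts for an $\Omega(1/\log n)$ fraction of $Z$, which gives the mass bound. Counting the edges that leave $Q$ gives $b|T'|\le|Q|\cdot Vn/s$. ∎

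## 3 The optimal ratio for $k\le\sqrt n$

**Theorem 3.1.** Let $\kappa=\min\{\log_nk,1/2\}$. For every fixed $\varepsilon>0$, SparsePCA on symmetric nonnegative matrices has a deterministic polynomial-time $k^{-(1-\kappa)/2}n^{-\varepsilon}$-approximation.

The theorem will follow from a bound on $g$. Put $\kappa_s=\min\{\log_ns,1/2\}$.

**Proposition 3.2.** $g<n^\varepsilon s^{(1-\kappa_s)/2}$.

For the rest of this section, suppose to the contrary that
$$g\ge n^\varepsilon s^{(1-\kappa_s)/2}\ge n^\varepsilon s^{1/4}.\tag{7}$$
By (5), $s\ge d\ge g^2>1$, so $\kappa_s>0$.

### 3.1 Small listed sets are negligible

**Lemma 3.3.** We have $p\ge s^{-1/2}$. Moreover, $P_j(U)\le n^{-\varepsilon}$ for every $j\in S$ and every listed $U$ with $|U|\le s$.

*Proof.* Suppose $V<\sqrt s$, and take $j\in S$. By (5), $|N(j)|\le V^2$, so $\nu(N(j))\le V/\sqrt s$. Also $\mu(N(j))=dx_j/\sqrt s\gtrsim gV/s$. Then (3) gives $g^2\lesssim\sqrt s$, contradicting (7).

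Hence $p\ge s^{-1/2}$, and $gq=g^2p\ge n^{2\varepsilon}$. By (3), $\mu(U)\le1/g$, and so
$$P_j(U)\le\frac{\sqrt s\,\mu(U)}{dx_j}\lesssim\frac1{gq}\le n^{-2\varepsilon}.\qquad∎$$

### 3.2 Hidden neighbors have small codegree

Let
$$R=n^{\varepsilon/4},\qquad B=2Rp^2s,\qquad\bar\sigma(T)=\max\{1,\sigma(T)\}.$$
In a random graph of density $p$, two vertices have about $p^2s$ common neighbors in a set of size $s$. The next lemma gives nearly this bound in our arbitrary graph.

**Lemma 3.4.** Let $r=\lceil4/\varepsilon\rceil$, $T\in\mathcal L_{D-r-2}$ and $j\in S$. If $y,y'$ are independent samples from $P_j$, then
$$\Pr\big[\operatorname{codeg}_T(y,y')>B\,\bar\sigma(T)\big]\le\big((r+1)n^{-\varepsilon}\big)^{1/r}=o(1).$$

*Proof.* Call a pair *bad* if its codegree in $T$ exceeds $B\bar\sigma(T)$, and let $\beta$ be the probability in the statement.

*Bad pairs are sparse between large listed sets.* Let $U,U'$ be listed sets of size at least $s$. Split $T$ into at most $2\bar\sigma(T)$ parts of size at most $s$. Applying Cauchy–Schwarz and (2) on each part,
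$$\sum_{u\in U,\,u'\in U'}\operatorname{codeg}_T(u,u')=\sum_{i\in T}\deg_U(i)\deg_{U'}(i)\le2\bar\sigma(T)\frac{V^2|U||U'|}s=\frac{B\bar\sigma(T)}R|U||U'| .$$
So fewer than $|U||U'|/R$ pairs in $U\times U'$ are bad.

Let $E(U)$ be the set of vertices that form a bad pair with at least $|U|/R$ elements of $U$. It is obtained from $T$ and $U$ by one listing operation. If $|U|\ge s$, then $|E(U)|<s$, since otherwise we could take $U'=E(U)$ above.

*Transfer to $P_j$.* Draw $y_1,\dots,y_r,y'$ independently from $P_j$. Set $U_0=[n]$ and
$$U_t=\{u\in U_{t-1}:(y_t,u)\text{ is bad}\}.$$
All the sets $U_t$ and $E(U_t)$ are listed. By Jensen's inequality,
$$\Pr[y'\in U_r]=\mathbb E_{y'}\Big[\Pr_y[(y,y')\text{ is bad}]^r\Big]\ge\beta^r .$$

Say that step $t$ *fails* if $|U_{t-1}|\ge s$ and $y_t\in E(U_{t-1})$. The sample $y_t$ is independent of $U_{t-1}$. By Lemma 3.3, each step therefore fails with probability at most $n^{-\varepsilon}$.

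If no step fails, the sets shrink by a factor of more than $R$ for as long as they have size at least $s$. Since $R^r\ge n$, we then have $|U_r|<s$. Conditioned on such a $U_r$, Lemma 3.3 gives $\Pr[y'\in U_r]\le n^{-\varepsilon}$. Thus $\beta^r\le(r+1)n^{-\varepsilon}$. ∎

### 3.3 A potential that must keep growing

Define $\theta$ by $p^\theta=1/g$. Since $s^{-1/2}\le p\le1/g$,
$$\frac{2\log g}{\log s}\le\theta\le1 .$$
Our potential is
$$\Phi(T)=\mu(T)\,\bar\sigma(T)^{\theta-1}\le1 .$$
Let $L=\max\{n/s,\,s\}=s^{(1-\kappa_s)/\kappa_s}$. The lower bound on $\theta$ gives $L^\theta\ge g^{2(1-\kappa_s)/\kappa_s}$. Hence, by (7),
$$g^2L^{\theta-1}\ge\Big(\frac{g^2}{s^{1-\kappa_s}}\Big)^{1/\kappa_s}\ge n^{4\varepsilon}.\tag{8}$$

**Lemma 3.5.** Let $T\subseteq\mathsf{Low}$ be listed, with positive mass. After at most $\lceil1/\varepsilon\rceil$ intersections with neighborhoods, we reach $T'\subseteq T$ with $\bar\sigma(T')\le1/p$ and $\Phi(T')\gtrsim\Phi(T)$.

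*Proof.* Suppose $\sigma(T)>1/p$. By (4) and Lemma 3.3, Lemma 2.4 applies. It gives a set $Q$ with $\bar\sigma(Q)\le p\,\sigma(T)$ and
$$\Phi(Q)\gtrsim qp^{\theta-1}\Phi(T)=\Phi(T).$$
Repeat this step. Each repetition shrinks the set by a factor $p\le n^{-\varepsilon}$. ∎

**Lemma 3.6.** Let $T\in\mathcal L_{D-r-10}$ satisfy $T\subseteq\mathsf{Low}$, $\mu(T)>0$ and $\bar\sigma(T)\le1/p$. Then at most ten listing operations produce $T'\subseteq\mathsf{Low}$ with $\Phi(T')\gtrsim n^{3\varepsilon}\Phi(T)$.

*Proof.* Write $\mu=\mu(T)$ and $\bar\sigma=\bar\sigma(T)$. Call a triple $(y_1,y_2,y_3)$ *good* if

- (i) $|T\cap N(y_1)\cap N(y_2)|\le B\bar\sigma$;
- (ii) $|T\cap N(y_1)\cap N(y_2)\cap N(y_3)|\le B$;
- (iii) $y_3\in\mathsf{Low}$.

Fix $j\in S$, and draw the three vertices independently from $P_j$. Each condition holds with probability $1-o(1)$. For (i), this is Lemma 3.4. For (iii), it is Lemma 3.3 applied to $H([n])$. For (ii), Lemma 3.3 shows that $y_1\notin H(T)$ with probability $1-o(1)$. In that case $|T\cap N(y_1)|\le V\bar\sigma\le s$, and we apply Lemma 3.4 to the set $T\cap N(y_1)$ and the pair $(y_2,y_3)$.

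The triple is therefore good with probability at least $1/2$. In other words,
$$\sum_{\text{good}}\ \prod_{t=1}^3\mathbf G_{jy_t}x_{y_t}\ge\frac{(dx_j)^3}2\gtrsim\frac{d^3x_j}s .$$
Summing over $j\in T\cap S$,
$$\sum_{\text{good}}x_{y_1}x_{y_2}x_{y_3}\,|T\cap N(y_1)\cap N(y_2)\cap N(y_3)|\gtrsim\frac{d^3\mu}{\sqrt s}.$$
We have $\sum_{y_1,y_2}x_{y_1}x_{y_2}\le s$. So there is a pair $(y_1,y_2)$ satisfying (i) for which the sets
$$Q=T\cap N(y_1)\cap N(y_2),\qquad Y=\{y\in\mathsf{Low}:\deg_Q(y)\le B\}$$
satisfy
$$\frac1{\sqrt s}\sum_{y\in Y}x_y\deg_Q(y)\gtrsim\frac{d^3\mu}{s^2}=g^3p^3s\,\mu .$$

Apply Lemma 2.5, and put $w=B/b\ge1$. Using $B=2Rp^2s$, $\sigma(Q)\le B\bar\sigma/s$ and $n/s\le L$, we obtain $T'\subseteq\mathsf{Low}$ with
$$\mu(T')\gtrsim\frac{w\,g^3p\,\mu}R,\qquad\sigma(T')\le w\,pL\,\bar\sigma .$$
Because $pL\ge\sqrt s\ge1$, the second bound also holds for $\bar\sigma(T')$. Consequently,
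$$\Phi(T')\gtrsim\frac{w^\theta g^3p^\theta L^{\theta-1}}R\,\Phi(T)\ge\frac{g^2L^{\theta-1}}R\,\Phi(T)\ge n^{3\varepsilon}\Phi(T),$$
where the last step uses (8). ∎

### 3.4 Combining the steps

*Proof of Proposition 3.2.* Start from $\mathsf{Low}$, which has $\Phi(\mathsf{Low})\gtrsim1/n$. Alternate Lemmas 3.5 and 3.6 for $\lceil1/\varepsilon\rceil$ rounds. Each round uses at most $\lceil1/\varepsilon\rceil+10$ levels of the list, so $D$ levels suffice for every set in the argument. For large $n$, each round multiplies $\Phi$ by at least $n^{2\varepsilon}$. We end with $\Phi>1$, a contradiction. ∎

*Proof of Theorem 3.1.* The function $s\mapsto s^{(1-\kappa_s)/2}$ is nondecreasing, and $s\le k$. Combine Proposition 3.2 with (1), running the algorithm with $\varepsilon/2$ in place of $\varepsilon$. ∎

## 4 An $n^{-1/6-\varepsilon}$-approximation for every $k$

**Theorem 4.1.** For every fixed $\varepsilon>0$, SparsePCA on symmetric nonnegative matrices has a deterministic polynomial-time $n^{-1/6-\varepsilon}$-approximation.

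The algorithm is unchanged, and we drop assumption (7). A small listed set may now capture an individual $P_j$. It still cannot capture $P_T$, provided that
$$\rho(T):=\mu(T)/\nu(T)$$
is much larger than $g^{-2}$.

**Lemma 4.2.** Let $T,U\in\mathcal L_{D-3}$, with $\mu(T)>0$ and $|U|\le s$. Then $P_T(U)\lesssim1/(g^2\rho(T))$.

*Proof.* For each power of two $b$, let $U_b=\{y\in U:b\le\deg_T(y)<2b\}$. Since $|U_b|\le s$, inequality (2) gives $b\,\nu(U_b)\le V\nu(T)$. By (6) and (3),
$$P_T(U)\le\sum_b\frac{2b\,\mu(U_b)}{d\,\mu(T)}\le\sum_b\frac{2b\,\nu(U_b)}{gd\,\mu(T)}\lesssim\frac{\nu(T)}{g^2\mu(T)}.\qquad∎$$

**Proposition 4.3.** $g<n^\varepsilon\max\{\sqrt{n/s},\,n^{1/6}\}$.

*Proof.* Suppose not, and now let $L=n/s$. Write $\Delta(T)=\sigma(T)/\mu(T)$. Call a listed set $T$ *admissible* if
$$T\subseteq\mathsf{Low},\qquad\mu(T)>1/g,\qquad\Delta(T)\le\Delta(\mathsf{Low}).$$
The set $\mathsf{Low}$ is admissible, and $\Delta(\mathsf{Low})\lesssim L$. By (3), an admissible set has $\sigma(T)>1$ and $\Delta(T)=1/\rho(T)\ge g$. We construct from it an admissible $T'$ with $\Delta(T')\le n^{-\varepsilon}\Delta(T)$.

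*Intersect.* By Lemma 4.2, $P_T(H(T))\lesssim L/g^2\le n^{-2\varepsilon}$. Lemma 2.4 therefore gives $Q\subseteq T$ with $\sigma(Q)\le p\,\sigma(T)$ and $\mu(Q)\gtrsim gp\,\mu(T)$. It follows that $\Delta(Q)\lesssim\Delta(T)/g$, and that
$$g^2\rho(Q)\gtrsim\min\Big\{\frac{g^3}{\Delta(T)},\ g^3\sqrt{\frac{p\,\mu(T)}{\Delta(T)}}\Big\}\gtrsim\min\Big\{\frac{g^3}L,\ \sqrt{\frac{g^5V}n}\Big\}\ge n^{3\varepsilon}.$$
The last inequality uses $V\ge g$, from (5).

*Pass to neighbors.* Let $Y=\mathsf{Low}\setminus H(Q)$. Applying Lemma 4.2 to $H(Q)$ and to $H([n])$ gives $P_Q(Y)\ge1/2$. By (6), Lemma 2.5 applies with $Z\ge d\mu(Q)/2$ and with degree bound $V\nu(Q)$. The resulting set $T'\subseteq\mathsf{Low}$ satisfies
$$\mu(T')\gtrsim g\rho(Q)\gtrsim\frac{n^{3\varepsilon}}g,\qquad\Delta(T')\lesssim\frac Lg\,\Delta(Q)\lesssim\frac L{g^2}\,\Delta(T)\le n^{-2\varepsilon}\Delta(T).$$
For large $n$, it is therefore admissible, and $\Delta(T')\le n^{-\varepsilon}\Delta(T)$.

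Each round uses at most ten levels of the list. After $\lceil2/\varepsilon\rceil$ rounds we have an admissible set with $\Delta<1$, contradicting $\Delta\ge g$. ∎

*Proof of Theorem 4.1.* If $s\le n^{2/3}$, Proposition 3.2 gives $g<n^{1/6+\varepsilon}$. If $s>n^{2/3}$, Proposition 4.3 gives the same bound. Now apply (1), again halving $\varepsilon$. ∎

## 5 Dense versus Random hardness

**Conjecture 5.1 (Dense versus Random [BCCFV10, CDK12, CDM17]).** Fix $0<\beta<\alpha<1$ and $0<\kappa\le1/2$. Let $k=\lfloor n^\kappa\rfloor$ and $p=n^{\alpha-1}$, and suppose $pk=o(k^\beta)$. No polynomial-time algorithm does both of the following with high probability:

1. reject a sample from $G(n,p)$;
2. accept every $n$-vertex graph that has a $k$-vertex subgraph of average degree at least $k^\beta$.

**Theorem 5.2.** Assume Conjecture 5.1, and fix $0<\kappa\le1/2$ and $\varepsilon>0$. For $k=\lfloor n^\kappa\rfloor$, SparsePCA on symmetric $0/1$ matrices has no polynomial-time $n^{-\kappa(1-\kappa)/2+\varepsilon}$-approximation.

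The proof rests on a standard estimate.

**Lemma 5.3.** If $\mathbf G\sim G(n,p)$, then with high probability $\mathrm{OPT}(\mathbf G)\le pk+O(\sqrt{k\log n})$.

*Proof.* Let $\mathbf M=\mathbf G-\mathbb E\mathbf G$. For a fixed unit vector $\mathbf z$, Hoeffding's inequality gives $\Pr[|\mathbf z^\intercal\mathbf M\mathbf z|\ge t]\le2e^{-t^2}$. For each support $S$ of size $k$, take a $1/4$-net of its unit sphere with at most $9^k$ points. Then $\|\mathbf M_S\|$ is at most twice the maximum of $|\mathbf z^\intercal\mathbf M\mathbf z|$ over the net. A union bound with $t^2=2k\ln(9n)$ handles all supports at once. Finally, $\|(\mathbb E\mathbf G)_S\|\le pk$. ∎

*Proof of Theorem 5.2.* We may assume $\varepsilon<1/4$. Set $\alpha=1-\kappa/2$ and $\beta=\alpha-\varepsilon>1/2$. Then $pk\le\sqrt k=o(k^\beta)$. Run the approximation algorithm on the adjacency matrix.

**Yes case.** The normalized indicator of the dense subgraph has value at least $k^\beta$. The algorithm therefore returns a vector of value at least
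$$k^\beta n^{-\kappa(1-\kappa)/2+\varepsilon}=\Omega\big(n^{\kappa/2+\varepsilon(1-\kappa)}\big)\ge\Omega\big(\sqrt k\,n^{\varepsilon/2}\big).$$

**No case.** By Lemma 5.3, with high probability every feasible vector has value $O(\sqrt{k\log n})$.

Comparing the returned value with $\sqrt k\,n^{\varepsilon/4}$ distinguishes the two cases. ∎

## 6 SDP gap

The standard relaxation [dEJL07] is
$$\max\ \operatorname{tr}(\mathbf A\mathbf X)\quad\text{subject to}\quad\operatorname{tr}\mathbf X=1,\quad\mathbf 1^\intercal|\mathbf X|\mathbf 1\le k,\quad\mathbf X\succcurlyeq0 .$$
It cannot match Theorem 3.1 or Theorem 4.1.

**Theorem 6.1.** For large $n$ and $2\le k\le(n/16)^{2/5}$, the relaxation has gap $\Omega(\sqrt{k/\log n})$ on some symmetric $0/1$ matrix. At the top of this range, the gap is $\tilde\Omega(n^{1/5})$.

*Proof.* Let $\mathbf G\sim G(n,p)$ with $p=k^{-1/2}$. When $pn/\log^4n\to\infty$, it is known that $\|\mathbf G-\mathbb E\mathbf G\|\le(2+o(1))\sqrt{pn}$ with high probability [Vu07]. So with high probability, $\lambda_{\min}(\mathbf G)\ge-3\sqrt{pn}$, and the average degree $\bar d$ is at least $3pn/4$. Set
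$$\mathbf X=\frac1n\Big(\mathbf I+\frac{k-1}{\bar d}\,\mathbf G\Big).$$
Then $\operatorname{tr}\mathbf X=1$ and $\mathbf 1^\intercal|\mathbf X|\mathbf 1=k$. The bound on $k$ says that $4k\le\sqrt{pn}$, so $\mathbf X\succcurlyeq0$. This solution has value $\operatorname{tr}(\mathbf G\mathbf X)=k-1$, whereas Lemma 5.3 gives $\mathrm{OPT}(\mathbf G)=O(\sqrt{k\log n})$. ∎
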